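# Beyond backward transfer entropy: The optimal forward information term in fluctuation relations for finite-state systems and its decay with feedback delay

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Ito's generalized second law bounds the entropy reduction in a subsystem by the transfer entropy minus the backward transfer entropy. It follows from a fluctuation relation whose information term is computed from the forward process and works for every backward dynamics. We find the term of least mean among all such terms, with the fluctuation relation taken as an inequality, for finite-state systems in discrete time under arbitrary non-Markovian feedback. The optimum is given by a graph entropy and never exceeds Ito's bound. For $M$ states and a loop delay of $L$ steps, its long-time rate is at most $(\ln M)/L$, which is sharp. The rate is exponentially small in $L$ if every transition enters one fixed state with probability at least $\rho>1/2$. Ito's bound need not decay with the delay at all. In Ito's model with positive, time-independent probabilities, we also construct a fluctuation equality whose mean term matches the information flow up to a logarithm of the duration. Finally, we prove an average bound of order $1/L$ for discretized Brownian motion in convex traps.

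**Introduction**

A system under feedback can appear to violate the second law, because the controller turns what it has learned into a reduction of entropy. Thermodynamics of information accounts for this by adding an information term to the entropy balance. For repeated measurements, the standard term is the transfer entropy (TE) [1–3]. For two systems that interact with a time delay, Ito [4] tightened this term by subtracting the backward transfer entropy (BTE), the TE of the reversed time series. His inequality comes with an integral fluctuation theorem, so it constrains rare trajectories as well as the average. Differences of forward and backward TE have since appeared in marginal second laws [5] and in quantum feedback [6,7].

Other information terms are also known. The information flow [8–10] bounds the average entropy reduction, including in delayed Langevin systems [11]. Recent work shows that such an instantaneous term is tighter than TE for controllers without delay [12,13]. The flow has a fluctuation theorem for jointly Markovian diffusions [14]. Further fluctuation relations use an acausal conjugate dynamics [15] or data from a backward experiment [16,17]. To our knowledge, it has not been determined how small a term computed from the forward process can be while it still constrains fluctuations.

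In this article, we answer this question for finite-state systems in discrete time, with no restriction on the memory of the controller. We require, as in Ref. [4], that the term work for every backward dynamics. The optimum is expressed by Körner's graph entropy [18,19]. It gives a second law and an exponential tail bound of the same form as Ito's, with a mean that is never larger. In a solvable case of his model with delay $n$, its rate is smaller by the factor $2n+2$, or by a factor exponential in $n$, depending on the occupation probabilities.

We also determine when the fluctuation relation can remain an equality. If equality must hold for all time-dependent backward dynamics, a difference of TE and BTE cannot be beaten. If the backward dynamics is time independent, then under positivity and mixing conditions an equality holds at the rate of the information flow.

**Results**

**Setting.** A system $\mathcal X$ with $M\ge2$ states is observed at times $k=1,\dots,N$, where $N\ge2$. During step $k$ it is driven by a control $u_k$ from a finite set $\mathcal U$. We write $x_i^j=(x_i,\dots,x_j)$ and $[j]=\max\{j,1\}$. A path $\omega=(x_1^N,u_1^{N-1})$ has probability

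$$
p(\omega)=p(x_1)\prod_{k=1}^{N-1}C_k\big(u_k\,\big|\,u_1^{k-1},x_1^{[k-L+1]}\big)\,P_k(x_{k+1}|x_k,u_k). \tag{1}
$$

The controller $C_k$ is arbitrary, and the integer $L\ge1$ is the *loop delay*. The case $L=1$ includes every causal controller. Brackets $\langle\cdot\rangle$ denote averages over paths of positive probability. We write $H$ for Shannon entropy and $I$ for mutual information.

In Ito's model, $\mathcal X$ and a second system $\mathcal Y$ are updated with probability

$$
P_k(x_{k+1}|x_k,y_{[k-n]})\,P^{\mathcal Y}_k(y_{k+1}|y_k,x_{[k-n]}). \tag{2}
$$

This is a special case of Eq. (1), with $u_k=y_{[k-n]}$ and $L=2n+2$.

Let $Q_k(x_k|x_{k+1},u_k)$ be the backward transition probabilities, normalized in $x_k$. The entropy change in the bath, and that in the system and bath together, are

$$
\Delta s_{\mathcal B}=\sum_{k=1}^{N-1}\ln\frac{P_k}{Q_k},\qquad \Delta s=\Delta s_{\mathcal B}+\ln\frac{p(x_1)}{p(x_N)}. \tag{3}
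$$

The value $+\infty$ is allowed. We put $\Delta S=\langle\Delta s\rangle$. Sums and products over $k$ run from $1$ to $N-1$ unless stated otherwise.

**Information terms.** An *information term* is a real function $\theta(\omega)$ that may be built from $p$ but does not depend on $Q=(Q_k)$. We call it *admissible* if

$$
\langle e^{-\Delta s-\theta}\rangle\le1\quad\text{for every }Q, \tag{4}
$$

and *exact* if equality holds for every $Q$. By the inequalities of Jensen and Markov, an admissible term gives a second law and a tail bound,

$$
-\Delta S\le\langle\theta\rangle,\qquad \Pr[-\Delta s\ge\theta+z]\le e^{-z}\quad(z>0). \tag{5}
$$

Nothing is gained by letting $\theta$ depend on further variables, such as the unused states of $\mathcal Y$. Indeed, $-\ln\langle e^{-\theta}|\omega\rangle$ gives the same left side in Eq. (4) and has no larger mean.

For the model (2), the main result of Ref. [4] is such a relation with mean

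$$
\begin{aligned}
\Theta_{\rm BTE}={}&I(X_1;Y_1)+\sum_k I(X_{[k-n]};Y_{k+1}|Y_1^k)\\
&-I(X_N;Y_N)-\sum_k I(X_{\min\{k+n+1,N\}};Y_k|Y_{k+1}^N).
\end{aligned} \tag{6}
$$

For a general controller, we use the difference of TE and BTE into the control, and the information flow:

$$
\begin{aligned}
\Theta_{\rm eq}&=\sum_k\big[I(X_1^k;U_k|U_1^{k-1})-I(X_{k+1}^N;U_k|U_{k+1}^{N-1})\big],\\
\Theta_{\rm flow}&=\sum_k\big[I(X_k;U_k)-I(X_{k+1};U_k)\big].
\end{aligned} \tag{7}
$$

**The optimal information term.** Say that two paths *conflict* if, for some $k$, they have the same pair $(x_{k+1},u_k)$ but different states $x_k$. This defines a graph $G$ on paths. Let $\mathcal A$ be the convex hull of the indicator functions of conflict-free sets. The graph entropy [18,19] is

$$
H_G=\min_{a\in\mathcal A}\langle-\ln a(\omega)\rangle. \tag{8}
$$

Let $a_*$ be a minimizer, and put

$$
\phi(\omega)=\ln\frac{p(x_N)}{p(x_1)\prod_kP_k},\qquad
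\Phi=\langle\phi\rangle=H(X_1)-H(X_N)+\sum_kH(X_{k+1}|X_k,U_k).
$$

Our main result is that, for every process (1), the term $\theta_*=\phi+\ln a_*$ is admissible and is the unique admissible term of least mean:

$$
\min_{\theta\ {\rm admissible}}\langle\theta\rangle=\Theta_*:=\Phi-H_G. \tag{9}
$$

It satisfies

$$
-\Delta S\le\Theta_{\rm flow}\le\Theta_*\le\Theta_{\rm eq}\le\Theta_{\rm BTE}, \tag{10}
$$

where the last inequality refers to the model (2). The first inequality is the familiar information-flow bound, and we do not claim it as new. It is attained for a suitable $Q$, so it settles the question for averages. We will see that it cannot in general be accompanied by the tail bound in Eq. (5).

In fact, the tail bound alone nearly forces the value $\Theta_*$. If an information term obeys the second relation in Eq. (5) for every $Q$ and every $z>0$, then

$$
\langle\theta\rangle\ge\Theta_*-2-\ln[1+(N-1)\ln M]. \tag{11}
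$$

Insisting on equality in Eq. (4) is more restrictive. For every process (1),

$$
\theta\text{ exact}\quad\Longrightarrow\quad\langle\theta\rangle\ge\Theta_{\rm eq}. \tag{12}
$$

This value is attained when every state sequence can occur together with every control sequence that occurs. An example is the model (2) with positive initial and transition probabilities.

**Time delay.** The optimal term obeys explicit bounds that contain no information about the controller except its delay. Put $\nu=\lceil(N-1)/L\rceil$. Every process (1) satisfies

$$
\Theta_*\le\sum_{j=0}^{\nu-1}H(X_{1+jL})\le\nu\ln M,\qquad \langle e^{-\Delta s_{\mathcal B}}\rangle\le M^{\nu}. \tag{13}
$$

Thus a demon absorbs on average at most $k_BT\ln M$ of heat per loop delay, however often it measures and however much it remembers. For every $N$, $M$ and $n$, a Szilard engine within the model (2) has $-\Delta S=\Theta_*=\nu\ln M$.

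A stronger bound holds when one state is visited often. Suppose that $P_k(x^\circ|x,u)\ge\rho>0$ for a fixed state $x^\circ$ and all $k,x,u$. Put $r=\lfloor1/\rho\rfloor$ and $\delta=\rho-1/(r+1)>0$. For every integer $1\le w\le L$,

$$
\Theta_*\le H(X_1)+\frac{N}{L-w+1}\Big[\ln r+(2+\ln M)e^{-\delta^2w}\Big]. \tag{14}
$$

If $\rho>1/2$, then $r=1$, and the choice $w=L$ gives

$$
\Theta_*\le H(X_1)+N(2+\ln M)\,e^{-(\rho-1/2)^2L}. \tag{15}
$$

**A solvable model.** In the model (2), let the $X_k$ be independent with a common law $\pi$. Let $\mathcal Y$ copy them, so that $Y_1=X_1$ and $Y_{k+1}=X_{[k-n]}$. For $N>L=2n+2$,

$$
\begin{gathered}
\Theta_{\rm BTE}=(N-n-1)H(\pi),\qquad \Theta_{\rm eq}=(N-L)H(\pi),\\
\Theta_*\ge\nu\ln\Big\lfloor\frac1{\max_x\pi(x)}\Big\rfloor,\qquad \Theta_{\rm flow}=H(\pi).
\end{gathered} \tag{16}
$$

For uniform $\pi$, Eq. (13) then gives $\Theta_*=\nu\ln M$. Hence $\Theta_{\rm BTE}/\Theta_*\to2n+2$ as $N\to\infty$. By Eq. (11), no term of mean $\Theta_{\rm flow}+o(N)$ obeys the tail bound for all $Q$ in this example.

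For any fixed $\pi$, the upper and lower bounds match at long delay:

$$
\frac{L\,\Theta_*}{N}\longrightarrow\ln\Big\lfloor\frac1{\max_x\pi(x)}\Big\rfloor\qquad(L\to\infty,\ N/L\to\infty). \tag{17}
$$

The integer part in Eq. (14) is therefore a real feature of the optimum. When $\max_x\pi(x)>1/2$, the rate of $\Theta_*$ is exponentially small in the delay, while the rate of $\Theta_{\rm BTE}$ remains $H(\pi)$.

The gap survives measurement noise. If each copy passes through a fixed channel with input–output mutual information $I_1>0$, then $\Theta_{\rm BTE}\ge\Theta_{\rm eq}\ge(N-L)I_1$ and $\Theta_{\rm flow}\le\ln M$. The bounds (13)–(15) are unchanged.

**Time-independent dynamics.** The obstruction (12) disappears if we ask for equality only when all $Q_k$ are the same. Assume that, for some $0\le\ell\le N-2$, the paths of positive probability are exactly those with $u_1^\ell$ in a given set $S$. For $\ell=0$ this means that all paths occur.

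Let $t(e)$ count the steps $k>\ell$ with $(x_k,u_k,x_{k+1})=e$. Let $\chi=\sum_e{\rm Var}[t(e)]/\langle t(e)\rangle$ be the sum of their Fano factors. Then there is an information term $\theta$ such that, for every time-independent $Q$,

$$
\langle e^{-\Delta s-\theta}\rangle=1,\qquad
\langle\theta\rangle\le\Theta_{\rm flow}+\chi+\ell\ln(M|\mathcal U|)+3M^2|\mathcal U|\ln N. \tag{18}
$$

Consider a fixed model (2) with a positive initial law and positive, time-independent transition probabilities. Then $\ell=n+1$, and $\chi$ stays bounded as $N\to\infty$. The equality (18) has mean term $\Theta_{\rm flow}+O(\ln N)$, and no term valid for all time-independent $Q$ has mean below $\Theta_{\rm flow}-O(1)$. In the noisy copying model, this replaces Ito's term of order $N$ by one of at most logarithmic order, while keeping the equality.

**Brownian particle in a convex trap.** An average version of the delay bound holds for continuous states. Let

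$$
X_{k+1}=f_k(X_k,U_k)+\sigma\xi_k\in\mathbb R^d,
$$

where $\sigma>0$, the $\xi_k$ are independent standard Gaussian vectors, and each $f_k(\cdot,u)$ is 1-Lipschitz. This includes the overdamped Euler step $f_k=x-\eta\nabla V_k(x,u)$ whenever $0\preceq\nabla_x^2V_k\preceq2/\eta$. The controls may be real vectors. For any controller with loop delay $L\ge2$ and any backward densities,

$$
\sum_{k=2}^{N-1}\Big\langle\ln\frac{Q_k}{P_k}\Big\rangle\le\frac{dN}{2(L-1)}+\frac d2\ln L. \tag{19}
$$

The first step is omitted because $u_1$ may depend on $x_1$ without delay. A harmonic trap with $Q_k=P_k$ achieves at least $d/(2eL)$ per step at long times. The best long-time heat absorption per step, in units of $k_BT$, thus lies between $d/(2eL)$ and $d/[2(L-1)]$.

**Discussion**

The difference between Eqs. (12) and (13) has a simple origin. TE counts every measurement, including those taken while earlier ones are still in transit. However, all controls for the next $L$ steps are already decided, and backward trajectories under the same controls and the same noise merge as soon as they meet. At most $M$ of them can remain distinct, and fewer if they spend much of their time in one state. The graph entropy registers this restriction.

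Ref. [4] suggested applying portfolio theory to thermodynamics. Equation (8) is a log-optimal portfolio problem. Its assets are deterministic backward rules, and an asset pays one unit when it reproduces the observed path.

Our optimality statements concern terms that do not use $Q$. Terms obtained from backward experiments [16,17] lie outside this class and can be smaller; with full knowledge of $Q$, one could take $\theta=-\Delta s$. We do not claim that $\Theta_*<\Theta_{\rm BTE}$ for every process. The convex program (8) has exponential size, so Eqs. (13)–(15) are the practical forms of the result. The best constant for thermal traps in Eq. (19) remains open.

**Method**

**Outline of the derivation of Eqs. (9)–(12).** The product $\prod_kQ_k$ is a mixture of indicators of conflict-free sets. Equation (4) is then the first-order condition for the problem (8). This duality is the one used for log-optimal portfolios [20] and growth-optimal e-values [21,22]. For Eq. (12), we show that normalization for every $Q$ forces a backward causal order. Related normalization arguments occur in the theory of quantum networks [23]. Details are in Supplementary notes 1 and 2.

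**Outline of the derivation of Eqs. (13)–(17).** We make both the controller and the backward dynamics deterministic, and count the paths consistent with both. These paths are fixed points of a network with loops. For $w=1$, the count is a weighted form of the feedback-vertex-set bound for guessing games [24,25], whose guessing graph is analogous to $G$. Longer windows give Eq. (14), and a coupling of $r$ trajectories that never meet gives the matching lower bound. Details are in Supplementary notes 3 and 4.

**Outline of the derivation of Eqs. (18) and (19).** For Eq. (18), we condition on the transition counts and estimate the number of walks with given counts, as in Ref. [26]. For Eq. (19), we bound the information about one noise increment that survives the delay, using the shifted coupling of Ref. [27]. Details are in Supplementary notes 5 and 6.

## Supplementary Information

We write $\mathbf Q(\omega)=\prod_kQ_k(x_k|x_{k+1},u_k)$, so that $e^{-\Delta s}=e^{\phi}\mathbf Q$. The Kullback–Leibler divergence is denoted by $D$.

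**Supplementary note 1 | Detailed derivation of Eqs. (9) and (11).**

A *rule* $q$ is a family of maps $q_k$ from pairs $(x',u)$ to states. Put

$$
A_q=\{\omega: x_k=q_k(x_{k+1},u_k)\text{ for all }k\}.
$$

Each $A_q$ is conflict free, and its indicator is $\mathbf Q$ for a deterministic $Q$. Conversely, a conflict-free set prescribes at most one value for each $q_k(x',u)$, so it lies in some $A_q$.

Given $Q$, draw all values $q_k(x',u)$ independently from $Q_k(\cdot|x',u)$. Then $\Pr[\omega\in A_q]=\mathbf Q(\omega)$. We have shown two facts:

(a) Every $\mathbf Q$ belongs to $\mathcal A$.

(b) Every $a\in\mathcal A$ is bounded above by a convex combination of deterministic $\mathbf Q$'s.

The objective in Eq. (8) is lower semicontinuous on the compact set $\mathcal A$. It equals $\Lambda:=(N-1)\ln M$ at the uniform $Q$. Hence a minimizer exists, it is positive on the support of $p$, and $0\le H_G\le\Lambda$.

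By (a) and optimality,

$$
0\ge\frac{d}{d\epsilon}\big\langle\ln[(1-\epsilon)a_*+\epsilon\mathbf Q]\big\rangle\Big|_{\epsilon=0^+}
=\Big\langle\frac{\mathbf Q}{a_*}\Big\rangle-1=\langle e^{-\Delta s-\theta_*}\rangle-1.
$$

Thus $\theta_*$ is admissible, with mean $\Phi-H_G$.

If $\theta$ is admissible, (b) gives

$$
\langle e^{\theta_*-\theta}\rangle=\langle e^{\phi-\theta}a_*\rangle\le1.
$$

Jensen's inequality yields $\langle\theta\rangle\ge\langle\theta_*\rangle$, with equality only if $\theta=\theta_*$ on the support. This proves Eq. (9).

Now assume only the tail bound, and put $Z=\phi-\theta$. Applying it to deterministic $Q$ and using (b), we obtain $\langle a_*1\{Z\ge z\}\rangle\le e^{-z}$. Since $a_*\le1$, for $0<\lambda<1$ we have

$$
\langle a_*e^{\lambda Z}\rangle\le1+\int_0^\infty\lambda e^{\lambda z}e^{-z}\,dz=\frac1{1-\lambda}.
$$

Jensen's inequality gives $\lambda\langle Z\rangle\le H_G-\ln(1-\lambda)$. With $\lambda=\Lambda/(1+\Lambda)$,

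$$
\langle Z\rangle\le(1+\Lambda^{-1})[H_G+\ln(1+\Lambda)]\le H_G+2+\ln(1+\Lambda).
$$

This is Eq. (11).

**Supplementary note 2 | Detailed derivation of Eqs. (10) and (12).**

The chain rule gives

$$
\Theta_{\rm flow}=\Phi-\sum_kH(X_k|X_{k+1},U_k),\qquad
\Theta_{\rm eq}=\Phi-\sum_kH(X_k|X_{k+1}^N,U_k^{N-1}). \tag{S1}
$$

For the first identity, expand $H(X_k,X_{k+1}|U_k)$ in both orders. For the second, expand the entropies of the whole path and of the control sequence, both forward and backward in time.

*The first two inequalities.* We have $-\Delta S=\Phi+\sum_k\langle\ln Q_k\rangle$. By Gibbs' inequality, its maximum over $Q$ is $\Theta_{\rm flow}$, attained at $Q_k=p(x_k|x_{k+1},u_k)$. Applying Eq. (5) to $\theta_*$ and this $Q$ gives $\Theta_{\rm flow}\le\Theta_*$.

*The third inequality.* For an information term, define $R_\theta=pe^{\phi-\theta}$ on the support and $R_\theta=0$ elsewhere. The left side of Eq. (4) equals $\sum_\omega R_\theta\mathbf Q$. Call $R$ a *backward controller* if

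$$
R(\omega)=C_N^\dagger(x_N)\prod_kC_k^\dagger(u_k|x_{k+1}^N,u_{k+1}^{N-1}) \tag{S2}
$$

with normalized factors. In that case $\sum_\omega R\mathbf Q=1$, as one sees by summing over $x_1,u_1,x_2,\dots$ in turn.

The term

$$
\theta_{\rm eq}=\phi+\sum_k\ln p(x_k|x_{k+1}^N,u_k^{N-1})
$$

has mean $\Theta_{\rm eq}$. On the support, $R_{\theta_{\rm eq}}$ agrees with the backward controller whose factors are the conditional probabilities of $p$, chosen arbitrarily where undefined. Hence $\theta_{\rm eq}$ is admissible, and $\Theta_*\le\Theta_{\rm eq}$.

Under the support condition stated after Eq. (12), this controller generates at each stage only suffixes of control sequences that occur. It therefore vanishes off the support, and $\theta_{\rm eq}$ is exact.

*The fourth inequality.* Write $k^+=\min\{k+n+1,N\}$. By Eq. (2), the first line of Eq. (6) equals

$$
H(Y_1^N)-H(X_1^N,Y_1^N)+\Phi+H(X_N).
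$$

Expanding the second line gives

$$
\Theta_{\rm BTE}=\Phi-H(X_1^N,Y_1^N)+H(X_N,Y_N)+\sum_kH(Y_k|Y_{k+1}^N,X_{k^+}). \tag{S3}
$$

Order the variables as follows. Start with $X_N$. For $k=N-1,\dots,1$, list in decreasing time all $Y_j$ with $j\ge[k-n]$ that are not yet listed, and then list $X_k$.

Each $Y_k$ is preceded by $Y_{k+1}^N$ and $X_{k^+}$. Each $X_k$ is preceded by $X_{k+1}^N$ and $U_k^{N-1}$. Apply the chain rule in this order and drop all other conditioning:

$$
H(X_1^N,Y_1^N)\le H(X_N,Y_N)+\sum_kH(Y_k|Y_{k+1}^N,X_{k^+})+\sum_kH(X_k|X_{k+1}^N,U_k^{N-1}).
$$

Together with Eqs. (S1) and (S3), this proves $\Theta_{\rm eq}\le\Theta_{\rm BTE}$.

*Exact terms.* We claim that every $R\ge0$ with $\sum_\omega R\mathbf Q=1$ for all $Q$ has the form (S2). We use induction on $N$, the case of a single time being immediate.

Fix $v=(x_2^N,u_1^{N-1})$. For each $k\ge2$, choose a deterministic $Q_k$ that outputs the fixed state $x_k$ on the input $(x_{k+1},u_k)$ and on no other input. This is possible because $M\ge2$. Any path of nonzero weight with the given $(x_2,u_1)$ must then agree with $v$.

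Now change only the distribution $Q_1(\cdot|x_2,u_1)$, from a point mass at $x_1$ to a point mass at $x_1'$. The sum changes by $R(x_1',v)-R(x_1,v)$, which must vanish. Thus $R$ does not depend on $x_1$.

It follows that $R'=\sum_{u_1}R$ satisfies the hypothesis on the times $2,\dots,N$. Taking $C_1^\dagger=R/R'$, with any distribution where $R'=0$, completes the induction.

If $\theta$ is exact, the claim applies to $R_\theta$. Therefore

$$
\langle\theta\rangle-\Theta_{\rm eq}
=\Big\langle\ln\frac{p(x_N)}{C_N^\dagger(x_N)}\Big\rangle
+\sum_k\Big\langle\ln\frac{p(u_k|x_{k+1}^N,u_{k+1}^{N-1})}{C_k^\dagger(u_k|x_{k+1}^N,u_{k+1}^{N-1})}\Big\rangle\ge0.
$$

This proves Eq. (12).

**Supplementary note 3 | Detailed derivation of Eqs. (13)–(15).**

Fix $1\le w\le L$, and put $b=L-w+1$ and $c_j=1+jb$. Let $m\ge0$ be the least integer with $c_m+L\ge N$. Then $m\le N/b$. For $1\le j\le m$, define the window

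$$
W_j=\{c_j,\dots,c_j+w-1\}.
$$

Its last time is $c_{j-1}+L<N$.

Call a family of words of length $w$ *separated* if any two of them differ at every position. Let $g_j\ge0$ be functions on words whose sum over every separated family is at most one. Let $\gamma$ be any probability distribution on states. We prove that

$$
\Big\langle e^{-\Delta s_{\mathcal B}}\,\gamma(x_N)\prod_{j=1}^mg_j(x_{W_j})\Big\rangle\le1. \tag{S4}
$$

*Reduction to counting.* The factors $P_k$ cancel, so the left side is at most

$$
\sum_\omega p(x_1)\,\gamma(x_N)\prod_kC_kQ_k\prod_jg_j(x_{W_j}).
$$

As in note 1, $\prod_kC_kQ_k$ is a mixture of the same products for deterministic $C$ and $Q$. It suffices to treat that case, with $x_1$ fixed. Then $u_k$ is a function of $x_1^{[k-L+1]}$. Let $F$ be the set of state sequences that start at $x_1$ and obey $x_k=q_k(x_{k+1},u_k)$ for all $k$.

The set $F$ has a merging property. Suppose that two members agree up to time $c\ge1$, and also at a time $s$ with $c\le s\le c+L$. Their controls agree through step $c+L-1$. Applying the rules backward from time $s$ shows that the two members agree up to time $s$.

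*The count.* For a prefix $v=x_1^{c_j}$, define

$$
\Sigma_j(v)=\sum_{x\in F\text{ extending }v}\gamma(x_N)\prod_{i=j+1}^mg_i(x_{W_i}).
$$

We show $\Sigma_j(v)\le1$ by downward induction on $j$. For $j=m$, the merging property shows that distinct extensions have distinct final states, so the claim holds.

For the step from $j$ to $j-1$, group the extensions of a prefix $x_1^{c_{j-1}}$ by their prefixes $x_1^{c_j}$. In each group, choose a member that maximizes $g_j(x_{W_j})$. If two chosen members agreed at any time in $W_j$, the merging property would put them in the same group. Their windows are therefore separated. By induction, $\Sigma_{j-1}$ is at most the sum of $g_j$ over these windows, which is at most one. The case $j=0$ proves Eq. (S4).

Take $\gamma$ to be the law of $X_N$. If the $g_j$ are positive on the words that occur, Eq. (S4) says that

$$
\theta=-\ln p(x_1)-\sum_{j=1}^m\ln g_j(x_{W_j}) \tag{S5}
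$$

is admissible.

*Equation (13).* For $w=1$, we have $m=\nu-1$. Choosing $g_j$ to be the law of $X_{c_j}$ gives the first bound. Choosing $\gamma=g_j=1/M$ in Eq. (S4) gives the second.

For sharpness, let $X_1$ be uniform, $Y_1=X_1$ and $Y_{k+1}=X_{[k-n]}$. Then $u_k=x_{[k-L+1]}$. At the $\nu$ steps $k=1+jL$, let $P_k$ be uniform and let $Q_k(x|x',u)=1\{x=u\}$. At all other steps, let both kernels leave the state unchanged.

At each active step $u_k=x_k$, and the step contributes $\ln M$ to $-\Delta s_{\mathcal B}$. Both endpoint laws are uniform, so $-\Delta s=\nu\ln M$ on every path that occurs.

*Equations (14) and (15).* Call a word *typical* if $x^\circ$ occupies more than $w/(r+1)$ positions. A separated family has at most $M$ words. At most $r$ of them are typical, because each position carries $x^\circ$ in at most one word.

Let $\epsilon_j$ be the probability that $X_{W_j}$ is not typical. The window starts after time one, so its number of visits to $x^\circ$ stochastically dominates a binomial variable with parameters $(w,\rho)$. Hoeffding's inequality [28] bounds the probability that this variable is at most $(\rho-\delta)w$ by $e^{-2\delta^2w}$. Hence $\epsilon_j\le e^{-2\delta^2w}$.

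Set $g_j=(1-\epsilon_j)/r$ on typical words and $g_j=\epsilon_j/M$ on the others. This choice is allowed in Eq. (S5). The binary entropy obeys $h_2(\epsilon)\le\epsilon\ln(1/\epsilon)+\epsilon\le2\sqrt\epsilon$, so

$$
\langle-\ln g_j\rangle=(1-\epsilon_j)\ln r+\epsilon_j\ln M+h_2(\epsilon_j)\le\ln r+(2+\ln M)e^{-\delta^2w}.
$$

Summing over $j$ proves Eq. (14), and Eq. (15) follows.

**Supplementary note 4 | Detailed calculation of Eqs. (16) and (17).**

In the copying model, $\Phi=(N-1)H(\pi)$ and $U_k=X_{[k-L+1]}$. The only nonzero term in $\Theta_{\rm flow}$ is $I(X_1;U_1)=H(\pi)$.

The entropy $H(X_k|X_{k+1}^N,U_k^{N-1})$ vanishes for $k\le N-L$. It equals $H(\pi)$ for the remaining $L-1$ steps. Equation (S1) gives the stated $\Theta_{\rm eq}$.

Each $Y_k$ with $k<N$ is either equal to $Y_{k+1}$ by construction or independent of $(Y_{k+1}^N,X_{k^+})$. Also, $Y_N$ is independent of $X_N$. The second line of Eq. (6) therefore vanishes. The first line equals $H(Y_1^N)=(N-n-1)H(\pi)$.

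With noisy copies, $\Theta_{\rm flow}=I(X_1;Y_1)$. For $k\le N-L$,

$$
H(X_k|X_{k+1}^N,U_k^{N-1})\le H(X_k|U_{k+L-1})=H(\pi)-I_1.
$$

The other terms are at most $H(\pi)$, so $\Theta_{\rm eq}\ge(N-L)I_1$.

*The lower bound on $\Theta_*$.* Return to noiseless copies, and let $r=\lfloor1/\max_x\pi(x)\rfloor$. Divide a circle of length one into half-open arcs of lengths $\pi(x)$. Read off the states at $r$ equally spaced points after a uniform random rotation. Since no arc is longer than $1/r$, this gives $r$ distinct states, each with law $\pi$. Draw such a tuple $(Z_k^1,\dots,Z_k^r)$ independently for each $k=2,\dots,N$.

Divide these times into $\nu$ consecutive blocks of length $L$, the last possibly shorter. Let $A$ consist of the paths with $u_k=x_{[k-L+1]}$, arbitrary $x_1$, and $x_k=Z_k^{i_j}$ throughout block $j$, for some labels $i_1,\dots,i_\nu\in\{1,\dots,r\}$.

The set $A$ is conflict free, because $(x_{k+1},u_k)$ determines $x_k$ within it:

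- If $k=1$, then $x_1=u_1$.
- If $k$ and $k+1$ lie in the same block, then $x_{k+1}$ identifies its label.
- Otherwise $k$ ends a full block. Then $u_k$ is the first state of that block and identifies its label.

For a fixed path in the support, different label sequences give disjoint events. Hence

$$
a(\omega):=\Pr[\omega\in A]=r^\nu\prod_{k=2}^N\pi(x_k).
$$

Since $a\in\mathcal A$, we get $H_G\le(N-1)H(\pi)-\nu\ln r$, which is $\Theta_*\ge\nu\ln r$.

Equation (14), with $\rho=\max_x\pi(x)$ and $w=\lceil\sqrt L\rceil$, gives the matching upper bound in Eq. (17).

**Supplementary note 5 | Detailed derivation of Eq. (18).**

Put $K=N-1-\ell$ and $E=M^2|\mathcal U|$. Write the counts as $t(x,u,x')$, with marginals $t(u,x')$ and $t(x')$. Define

$$
\hat C_t(u|x')=\frac{t(u,x')}{t(x')},\qquad \hat Q_t(x|x',u)=\frac{t(x,u,x')}{t(u,x')},
$$

using uniform distributions when a denominator vanishes. For a path with counts $t$, let $\hat{\mathbf Q}=\prod_{k>\ell}\hat Q_t(x_k|x_{k+1},u_k)$.

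*Construction.* There are at most $N^E$ possible count arrays. Let $R_0$ be the uniform average, over these arrays $t'$, of

$$
\frac{1\{u_1^\ell\in S\}}{M|S|}\prod_{k>\ell}\hat C_{t'}(u_k|x_{k+1}).
$$

Each of these functions is a backward controller. Thus $\sum_\omega R_0\mathbf Q=1$, and $R_0$ vanishes off the support of $p$.

Partition the support into classes with the same $(t,x_N,x_1^{\ell+1},u_1^\ell)$. Let $\mathcal T$ be the class of $\omega$, and set

$$
\theta(\omega)=\phi(\omega)+\ln\frac{p(\mathcal T)}{R_0(\mathcal T)},
$$

where $p(\mathcal T)$ and $R_0(\mathcal T)$ are sums over the class. For time-independent $Q$, the product $\mathbf Q$ has a constant value $\mathbf Q_{\mathcal T}$ on each class. Therefore

$$
\langle e^{-\Delta s-\theta}\rangle=\sum_{\mathcal T}R_0(\mathcal T)\,\mathbf Q_{\mathcal T}=1.
$$

*The size of a class.* Read a path backward as a walk from $x_N$ to $x_{\ell+1}$. For each state, list in order the exits $(u_k,x_k)$ taken from it. Keep the last entry of each list and permute the others arbitrarily. Follow the new lists from $x_N$ until no exit is available.

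Counting arrivals and departures shows that the new walk halts at $x_{\ell+1}$. The unused exits then enter and leave each state equally often. If any exit were unused, some last exit would be unused. The state it enters would also have an unused last exit, and so on. But successive last exits of the original walk lead to $x_{\ell+1}$, whose list is exhausted. Hence all exits are used.

Distinct arrangements give distinct paths in the class, so

$$
|\mathcal T|\ge\prod_{x':\,t(x')>0}\frac1{t(x')}\,\frac{t(x')!}{\prod_{x,u}t(x,u,x')!}.
$$

We use the standard type bound [20]. Nonnegative integers $s_1,\dots,s_J$ with sum $s>0$ satisfy

$$
\frac{s!}{\prod_i s_i!}\prod_i(s_i/s)^{s_i}\ge(s+1)^{-J}.
$$

Applying it at each $x'$ gives

$$
|\mathcal T|\,\hat{\mathbf Q}\prod_{k>\ell}\hat C_t(u_k|x_{k+1})\ge N^{-M-E}.
$$

Keep only the component $t'=t$ in $R_0$. Since $M\le N^M$ and $2M\le E$,

$$
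R_0(\mathcal T)\,\hat{\mathbf Q}\ge\frac{N^{-M-2E}}{M|S|}\ge\frac{N^{-3E}}{|\mathcal U|^\ell}.
$$

Using $p(\mathcal T)\le1$, we obtain

$$
\theta\le\phi+\ln\hat{\mathbf Q}+\ell\ln|\mathcal U|+3E\ln N. \tag{S6}
$$

*The mean.* Put $\hat p=t/K$ and $\bar p=\langle\hat p\rangle$. Let $\bar Q$ be the conditional law of $x$ given $(x',u)$ under $\bar p$. The chain rule for divergence gives

$$
\ln\hat{\mathbf Q}\le\sum_et(e)\ln\bar Q(e)+K\,D(\hat p\|\bar p).
$$

By concavity of conditional entropy, the first term has mean at most $-\sum_{k>\ell}H(X_k|X_{k+1},U_k)$. The second has mean at most $\chi$, because $D(\hat p\|\bar p)\le\sum_e[\hat p(e)-\bar p(e)]^2/\bar p(e)$. The $\ell$ omitted conditional entropies sum to at most $\ell\ln M$. Equations (S1) and (S6) now prove Eq. (18).

*Ito's model.* With positive, time-independent transition probabilities, the vectors $(X_{k-n}^{k+1},Y_{k-n}^{k+1})$, $k\ge n+1$, form a finite homogeneous Markov chain. Its $(n+2)$-step transition matrix is positive. Its marginals therefore converge geometrically to a positive law, and its covariances decay geometrically. Each count has variance $O(N)$ and a mean of order $N$, so $\chi=O(1)$.

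Take $Q$ to be the limit of $p(x_k|x_{k+1},u_k)$. Then $\Theta_{\rm flow}+\Delta S$ is a sum of geometrically small conditional divergences, and is $O(1)$. By Jensen's inequality, every term valid for this $Q$ has mean at least $\Theta_{\rm flow}-O(1)$.

**Supplementary note 6 | Detailed derivation of Eq. (19).**

Assume $N\ge3$, since otherwise the sum is empty. Condition on $X_1$ and on the private randomness of the controller. Then $U_1^k$ is a function of $O_k:=X_1^{[k-L+1]}$. Let $h$ denote differential entropy.

Given $O_k$, the states $X_k$ and $X_{k+1}$ arise from a known point by at most $L$ steps with known controls. A 1-Lipschitz map cannot increase total variance, so each has total conditional variance at most $dL\sigma^2$. For $k\ge2$, each also contains a fresh Gaussian increment. Thus $h(X_k|O_k)$ and $h(X_{k+1}|O_k)$ both lie between $\frac d2\ln(2\pi e\sigma^2)$ and $\frac d2\ln(2\pi eL\sigma^2)$.

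Gibbs' inequality gives

$$
\Big\langle\ln\frac{Q_k}{P_k}\Big\rangle\le h(X_{k+1}|X_k,O_k)-h(X_k|X_{k+1},O_k)=h(X_{k+1}|O_k)-h(X_k|O_k).
$$

Summing and bounding the two end terms, we find that the left side of Eq. (19) is at most

$$
\frac d2\ln L+\sum_{k=L+1}^{N-1}I(X_k;X_{k-L+1}|O_{k-1}). \tag{S7}
$$

Fix a term of this sum, condition on $O_{k-1}$, and put $s=L-1$. The state $X_{k-s}$ is Gaussian, with some mean $\mu$ and variance $\sigma^2$ in each independent coordinate. The state $X_k$ follows after $s$ steps

$$
Z_{i+1}=F_i(Z_i)+\sigma\xi_i
$$

with fixed 1-Lipschitz maps $F_i$. Let $\Gamma_x$ be the law of $Z_s$ when $Z_0=x$.

Using the same noise, define $Z'_0=\mu$ and

$$
Z'_{i+1}=F_i(Z'_i)+v_i+\sigma\xi_i,\qquad v_i=\frac{F_i(Z_i)-F_i(Z'_i)}{s-i}.
$$

Induction gives $|Z_i-Z'_i|\le(s-i)|x-\mu|/s$ and $|v_i|\le|x-\mu|/s$. In particular, $Z'_s=Z_s$.

Each $v_i$ is a function of $Z'_0,\dots,Z'_i$, since the earlier noise can be recovered from these states. Compare $Z'$ with the unshifted chain started at $\mu$. The chain rule and data processing give

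$$
D(\Gamma_x\|\Gamma_\mu)\le\sum_{i=0}^{s-1}\frac{\langle|v_i|^2\rangle}{2\sigma^2}\le\frac{|x-\mu|^2}{2\sigma^2s}.
$$

The mutual information is at most the average of this divergence over $x=X_{k-s}$, hence at most $d/(2s)$. Substituting into Eq. (S7) proves Eq. (19).

For the harmonic trap, take $f_k(x,u)=u+\alpha(x-u)$ with $\alpha=\sqrt{1-1/L}$. Let $Q_k=P_k$ and $U_k=\langle X_k|O_k\rangle$. Then

$$
\ln\frac{Q_k}{P_k}=\frac{1-\alpha^2}{2\sigma^2}\big(|x_{k+1}-u_k|^2-|x_k-u_k|^2\big).
$$

For $k\ge L$, the two squared distances have means $d\sigma^2\sum_{i=0}^{L-1}\alpha^{2i}$ and $d\sigma^2\sum_{i=0}^{L-2}\alpha^{2i}$. The mean heat absorbed per step is therefore

$$
\frac d{2L}\Big(1-\frac1L\Big)^{L-1}\ge\frac d{2eL}.
$$
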